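# One Monotone Map Is Enough: a Short Proof of the Three-Region Theorem for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maßny, Bitar, Ye and El Rouayheb showed that one record of a binary Markov chain can be protected while some strongly correlated records are still released part of the time. We give a short proof of their theorem. It rests on one fact: a step of the chain acts on log-likelihood ratios by a monotone 1-Lipschitz map. The proof treats all outputs at once and needs only one of their design constraints on each side of the private record. The same fact gives a short proof of their upper bound for data-independent mechanisms, with one constant corrected. Examples show that the correction is necessary and sharp.

## I. Introduction

Erasing a private record does not hide it when correlated records are published. Maßny, Bitar, Ye and El Rouayheb [1] studied which other records must be erased when the data form a binary Markov chain. Their Three-Region (3R) mechanism erases the closest records and releases the distant ones. In a medium region between the two, it erases every 1 and a random selection of the 0s. Their main result [1, Theorem 1] gives the privacy and utility of this mechanism.

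A record in the medium region may be shown exactly, so it has no finite privacy cost of its own. *Can the leakage nevertheless be bounded by adding up one cost per record?* It can, provided that the two directions of the likelihood ratio are handled separately. In one direction, the definition of the medium region already gives the bound. In the other, a released 0 can only help, and only the erasures have to be paid for.

### A. Related Work

The proof in [1, Appendix A] sorts the outputs by their first released record and distinguishes three types of output. It expands the likelihoods as sums over subsets of the medium region. This gives one constraint per medium record and leads to a convex program. The upper bound for data-independent mechanisms has a separate proof [1, Appendices D–F]. That proof uses Markov quilts, a lower bound on the leakage, a composition rule, and derivative computations on closed-form influences.

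In a sequel [2], the same authors characterize optimal one-sided local redaction through a Markov decision process. They again sort the outputs by their first released record, and then pass the constraints along the chain by a backward recursion. We do not reprove that characterization.

Our tools are classical. The backward recursion is standard for hidden Markov models [3], and its scalar log-likelihood form is familiar from binary filtering [4]. The Lipschitz property is the two-state case of the nonexpansiveness of positive matrices in Hilbert's projective metric [5]. Chakrabarti et al. [6] used the forward and backward recursions to find the worst output of randomized response on lazy binary chains.

Adding a boundary influence to a sum of per-record costs is the idea of the Markov quilt mechanism [7]. It was extended in [8], which also uses midpoint convexity to compare two-sided windows. These two works rely on differentially private noise inside the window, which a 3R mechanism does not provide.

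### B. Contributions

- We prove [1, Theorem 1] by summing one inequality over the medium region. No classification of outputs or expansion over subsets is needed.
- We show that one constraint per side suffices, so the inequality of arithmetic and geometric means replaces the convex program.
- We derive the data-independent upper bound from the same lemma. As stated, [1, Theorem 2] is false, and we determine the sharp correction, which is one or two records. The asymptotic comparison in [1, Corollary 1] remains valid.

The proofs below use no result from [1] or [2].

## II. Problem Setting

*Notation.* We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The $d$-fold iterate of a map $\varphi$ is $\varphi^d$.

*Problem setting.* The records $\mathbf X=(X_1,\dots,X_n)$ form a stationary Markov chain on $\{0,1\}$ with transition matrix

$$P=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad 0<\alpha\le\beta<1 .$$

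Thus $\Pr(X_t=0)=\beta/(\alpha+\beta)$, and the reversed chain has the same transition matrix. The private record is $X_p$, and by reflection we may assume $p-1\le n-p$. The left and right *sides* are $[1,p]$ and $[p,n]$. A superscript $(j)$ with $j\in\{\ell,r\}$ restricts a set or a vector to one side.

A *local redaction mechanism* outputs $Y_t\in\{X_t,\perp\}$ for each $t$, with

$$\Pr(\mathbf Y=\mathbf y\mid\mathbf X=\mathbf x)=\prod_{t}\Pr(Y_t=y_t\mid X_t=x_t).$$

It is *data-independent* if $\Pr(Y_t=\perp\mid X_t=x)$ does not depend on $x$, for every $t$.

*Definitions.* The following notions are those of [1].

**Definition 1** (Leakage and utility). The leakage and the utility of a mechanism are

$$\mathcal L(X_p\to\mathbf Y)=\max_{\mathbf y\in\operatorname{supp}(\mathbf Y)}\left|\log\frac{\Pr(\mathbf Y=\mathbf y\mid X_p=1)}{\Pr(\mathbf Y=\mathbf y\mid X_p=0)}\right|,\qquad \nu=\frac1n\sum_{t=1}^n\Pr(Y_t=X_t).$$

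The mechanism is *$\epsilon$-private* if its leakage is at most $\epsilon$.

Releasing $X_p$ with positive probability gives infinite leakage. We therefore consider only mechanisms that always erase it.

**Definition 2** (Influence). The pointwise influences of $X_p$ on the values 0 and 1 at distance $d\ge1$ are

$$\check\imath(d)=\left|\log\frac{(P^d)_{10}}{(P^d)_{00}}\right|,\qquad \hat\imath(d)=\left|\log\frac{(P^d)_{11}}{(P^d)_{01}}\right| .$$

Both are $\infty$ at $d=0$.

We have $\check\imath(d)\le\hat\imath(d)$, so $\hat\imath(d)$ is the *max-influence*. To check this, put $\alpha_d=(P^d)_{01}$ and $\beta_d=(P^d)_{10}$. Stationarity gives $\beta\alpha_d=\alpha\beta_d$, hence $\alpha_d\le\beta_d$. The entries in each column of $P^d$ differ by $|1-\alpha_d-\beta_d|$. Since $\min\{\alpha_d,1-\beta_d\}\le\min\{\beta_d,1-\alpha_d\}$, the ratio of the larger to the smaller entry is at least as large in column 1 as in column 0.

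For $\epsilon'\ge0$, the following large, medium and small regions therefore partition $[n]$:

$$\begin{aligned}
\mathcal R_{\mathrm L|\epsilon'}&=\{t:\ \epsilon'<\check\imath(|t-p|)\},\\
\mathcal R_{\mathrm M|\epsilon'}&=\{t:\ \check\imath(|t-p|)\le\epsilon'<\hat\imath(|t-p|)\},\\
\mathcal R_{\mathrm S|\epsilon'}&=\{t:\ \hat\imath(|t-p|)\le\epsilon'\}.
\end{aligned}$$

**Definition 3** (3R mechanism). Fix budgets $\epsilon_\ell,\epsilon_r\ge0$ and classify the records on side $j$ using $\epsilon'=\epsilon_j$. Let $\mathcal M$ and $\mathcal S$ be the sets of medium and small indices, and choose $q_t\in(0,1]$ for $t\in\mathcal M$. Large records are always erased, and small records are always released. A medium record is erased with probability $1$ if $X_t=1$ and with probability $q_t$ if $X_t=0$.

## III. Main Results

Let $\delta^{(j)}$ be the max-influence of $X_p$ on the nearest small record of side $j$, or $0$ if there is none. In either case $\delta^{(j)}\le\epsilon_j$.

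**Theorem 1.** *Let $\epsilon_\ell+\epsilon_r\le\epsilon$. A 3R mechanism has utility*

$$\nu_{\mathrm{3R}}=\frac1n\left[|\mathcal S|+\frac{\beta}{\alpha+\beta}\sum_{t\in\mathcal M}(1-q_t)\right].\tag{1}$$

*It is $\epsilon$-private whenever*

$$\mathcal L(X_p\to\mathbf Y^{(j)})\le\epsilon_j\qquad\text{for }j\in\{\ell,r\},\tag{2}$$

*and (2) holds whenever*

$$\delta^{(j)}+\sum_{t\in\mathcal M^{(j)}}\log\frac1{q_t}\le\epsilon_j\qquad\text{for }j\in\{\ell,r\}.\tag{3}$$

*In particular, one may take*

$$q_t=\exp\left(-\frac{\epsilon_j-\delta^{(j)}}{|\mathcal M^{(j)}|}\right)\in(0,1],\qquad t\in\mathcal M^{(j)}.\tag{4}$$

For $\epsilon_\ell=\epsilon_r=\epsilon/2$ we have $\mathcal S=\mathcal R_{\mathrm S|\epsilon/2}$ and $\mathcal M=\mathcal R_{\mathrm M|\epsilon/2}$, and we obtain [1, Theorem 1]. Every choice of the $q_t$ allowed there is covered. In [1, Section IV], they are specified either directly by (2) or by the system

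$$\delta_t+\sum_{i\in\mathcal M^{(j)}:\ |i-p|\le|t-p|}\log\frac1{q_i}\le\epsilon_j\qquad\text{for all }t\in\mathcal M^{(j)}.\tag{5}$$

Here $\delta_t$ equals $\check\imath(|t-p|+1)$, $\hat\imath(|t-p|+1)$ or $0$, according to whether the next record outward is medium, small or absent. The closed-form design of [1] is the smallest constant solution of (5). Condition (3) is just the member of (5) with the outermost $t$, and it is automatic on a side without medium records.

For the upper bound, let $\Delta^\star(\epsilon)=\inf\{d\ge1:\hat\imath(d)\le\epsilon\}$. Put $\kappa=1$ if $\alpha+\beta\le1$ and $\kappa=2$ otherwise.

**Theorem 2.** *For $\epsilon\ge0$, every $\epsilon$-private data-independent local redaction mechanism has utility*

$$\nu_{\mathrm{DIM}}\le\begin{cases}0&\text{if }\epsilon<\hat\imath(n-p),\\ 1-R_2/n&\text{if }\epsilon\ge\hat\imath(p-1)+\hat\imath(n-p),\\ 1-R_1/n&\text{otherwise,}\end{cases}$$

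*where $R_1=\Delta^\star(\epsilon)+p-1$ and $R_2=\min\{R_1,\ 2\Delta^\star(\epsilon/2)-1-\kappa\}$.*

The proof is in Appendix A. The statement in [1, Theorem 2] is the same without the term $-\kappa$. Example 1 below and Example 2 in Appendix B show that neither value of $\kappa$ can be lowered.

**Corollary 1.** *Use (4) with the better of the budget splits $(0,\epsilon)$ and $(\epsilon/2,\epsilon/2)$. The resulting utility is at least that of the Markov quilt baseline [1, Algorithm 1]. It is also at least $\nu_{\mathrm{DIM}}-\kappa/n$ for every $\epsilon$-private data-independent mechanism.*

*Proof.* By (1), $\nu_{\mathrm{3R}}\ge|\mathcal S|/n$. The baseline releases either the indices $t>p+\Delta^\star(\epsilon)$ or those with $|t-p|>\Delta^\star(\epsilon/2)$. Since $\hat\imath$ is nonincreasing (Section IV), these lie in $\mathcal S$ for the first or the second split, respectively. The two splits leave at most $R_1$ and at most $2\Delta^\star(\epsilon/2)-1$ indices outside $\mathcal S$. Theorem 2 now gives the second claim. ∎

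**Example 1** (The correction is needed). Let $\alpha=\beta=1/4$, $n=6$, $p=3$ and $\epsilon=\log5$. For $d=1,2,3$, the values of $e^{\hat\imath(d)}$ are $3$, $5/3$ and $9/7$. Erasing exactly $X_3$ and $X_4$ gives leakage $\hat\imath(1)+\hat\imath(2)=\log5$ and utility $2/3$.

The second case of Theorem 2 applies, with $\Delta^\star(\epsilon)=1$ and $\Delta^\star(\epsilon/2)=2$. Our bound is $2/3$ and is attained. The bound stated in [1] is $1/2$.

## IV. 3R Mechanisms

Fix a local redaction mechanism, an output $\mathbf y\in\operatorname{supp}(\mathbf Y)$ and a side. Relabel the records on that side by their distance $d=0,\dots,N$ from the private record. Define numbers in $[-\infty,+\infty]$ by

$$w_d=\log\frac{\Pr(Y_d=y_d\mid X_d=1)}{\Pr(Y_d=y_d\mid X_d=0)},\qquad z_d=\log\frac{\Pr(\mathbf Y_{[d,N]}=\mathbf y_{[d,N]}\mid X_d=1)}{\Pr(\mathbf Y_{[d,N]}=\mathbf y_{[d,N]}\mid X_d=0)},$$

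and set $z_{N+1}=0$. Neither ratio is $0/0$, because $\mathbf y$ has positive probability. The two sides are independent given the private record, so in the original labels

$$\log\frac{\Pr(\mathbf Y=\mathbf y\mid X_p=1)}{\Pr(\mathbf Y=\mathbf y\mid X_p=0)}=z_0^{(\ell)}+z_0^{(r)}.\tag{6}$$

**Lemma 1** (Backward recursion). *Let*

$$\varphi(z)=\log\frac{\beta+(1-\beta)e^z}{1-\alpha+\alpha e^z},$$

*extended to $z=\pm\infty$ by its finite limits. Then $z_d=w_d+\varphi(z_{d+1})$ for $0\le d\le N$. The map $\varphi$ fixes $0$ and is 1-Lipschitz on $\mathbb R$. It is nondecreasing if $\alpha+\beta\le1$ and decreasing otherwise.*

*Proof.* Put $g_d(x)=\Pr(\mathbf Y_{[d,N]}=\mathbf y_{[d,N]}\mid X_d=x)$ and $g_{N+1}\equiv1$. Conditioning on the next record gives $g_d(x)=\Pr(Y_d=y_d\mid X_d=x)\,(Pg_{d+1})(x)$. Taking log-ratios gives the recursion. Clearly $\varphi(0)=0$. Finally,

$$\varphi'(z)=\frac{(1-\beta)e^z}{\beta+(1-\beta)e^z}-\frac{\alpha e^z}{1-\alpha+\alpha e^z}$$

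is a difference of two numbers in $(0,1)$, and it has the sign of $1-\alpha-\beta$. ∎

The map $\varphi$ describes how $P$ acts on the log-ratio of the two entries of a vector. Applying it $d$ times, starting from the unit vectors, gives

$$\check\imath(d)=|\varphi^d(-\infty)|,\qquad \hat\imath(d)=|\varphi^d(+\infty)|.\tag{7}$$

Both sequences are nonincreasing, because $|\varphi(z)|\le|z|$.

### A. Privacy and utility

*Proof of Theorem 1.* A small record is released with probability $1$, a medium record with probability $\frac{\beta}{\alpha+\beta}(1-q_t)$, and a large record never. This gives (1). By (6), condition (2) implies $\epsilon$-privacy. Substitution shows that (4) satisfies (3).

It remains to deduce (2) from (3). Fix a side $j$ and an output, and write $\epsilon'=\epsilon_j$ and $\delta=\delta^{(j)}$. We must show that $|z_0|\le\epsilon'$.

Since the influences are nonincreasing, there are $1\le m\le s\le N+1$ such that the distances $d<m$ are large, the distances $m\le d<s$ are medium, and the rest are small. Large records have $w_d=0$, so

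$$z_0=\varphi^m(z_m).$$

Moreover, $|\varphi^s(z_s)|\le\delta$. For $s\le N$ this follows from (7), since a monotone map lies between its values at $\pm\infty$. For $s=N+1$ it follows from $z_s=0$. This settles the case $m=s$, so let $m<s$.

Choose $\sigma\in\{\pm1\}$ with $\sigma\varphi^m(+\infty)=\hat\imath(m)$, and put $f_d=\sigma\varphi^d$. The monotone map $f_m$ is at least $-\epsilon'$ at both $\pm\infty$. Hence

$$f_d=f_m\circ\varphi^{d-m}\ge-\epsilon'\quad\text{everywhere, for all }d\ge m.\tag{8}$$

Let $d$ be medium. Then $|f_d(+\infty)|>\epsilon'\ge|f_d(-\infty)|$, and (8) forces $f_d(+\infty)>\epsilon'$. Thus $f_d$ is nondecreasing. The record shows either $\perp$, with $w_d=\log(1/q_d)$, or $0$, with $w_d=-\infty$. In both cases $w_d\le\log(1/q_d)$, so monotonicity and the Lipschitz property give

$$f_d(z_d)\ \le\ f_d\Big(\log\frac1{q_d}+\varphi(z_{d+1})\Big)\ \le\ \log\frac1{q_d}+f_{d+1}(z_{d+1}).$$

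Summing over $m\le d<s$ and using (8) and (3), we obtain

$$-\epsilon'\ \le\ \sigma z_0=f_m(z_m)\ \le\ \delta+\sum_{d=m}^{s-1}\log\frac1{q_d}\ \le\ \epsilon'.\qquad∎$$

### B. Mechanism design

On each side, (3) is a lower bound on the product of the $q_t$, while (1) asks us to minimize their sum. By the inequality of arithmetic and geometric means, the constant choice (4) is optimal subject to (3). Its utility is therefore at least that of every solution of (5), including the optimum of the convex program in [1].

The choice (4) can be strictly better than the closed form in [1]. Take $\alpha=0.01$, $\beta=0.1$, $n=3$, $p=1$ and $\epsilon_r=\log10$, so that $X_2$ and $X_3$ are both medium. That closed form gives $q_t=e^{\check\imath(2)}/10\approx0.519$, whereas (4) gives $q_t=10^{-1/2}\approx0.316$.

## V. Discussion and Conclusion

The privacy of a 3R mechanism follows from two properties of $\varphi$. Monotonicity bounds one direction of the leakage and makes released zeros harmless in the other. The Lipschitz property charges at most $\log(1/q_t)$ for each erasure. The same two properties order the three regions and supply the convexity needed for Theorem 2. Neither proof uses a formula for $P^d$.

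Condition (3) is only sufficient for privacy, and 3R mechanisms are in general not optimal among local mechanisms [2]. Our argument also depends on the alphabet being binary, since it represents a likelihood vector by a single number.

## References

[1] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb, "Between close enough to reveal and far enough to protect: a new privacy region for correlated data," *IEEE Information Theory Workshop*, 2025. Statements and numbering refer to arXiv:2501.14313.

[2] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb, "The right to be forgotten under correlation: privacy-utility tradeoffs," arXiv:2610.17088, 2026.

[3] L. R. Rabiner, "A tutorial on hidden Markov models and selected applications in speech recognition," *Proceedings of the IEEE*, vol. 77, 1989.

[4] E. Ordentlich and T. Weissman, "On the optimality of symbol-by-symbol filtering and denoising," *IEEE Transactions on Information Theory*, vol. 52, 2006.

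[5] G. Birkhoff, "Extensions of Jentzsch's theorem," *Transactions of the American Mathematical Society*, vol. 85, 1957.

[6] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu, "Optimal local Bayesian differential privacy over Markov chains," arXiv:2206.11402, 2022.

[7] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," *ACM International Conference on Management of Data*, 2017.

[8] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

## Appendix

### A. Proof of Theorem 2

Call a record *hidden* if it is always erased. If at least $R$ records are hidden, then $\nu_{\mathrm{DIM}}\le1-R/n$. Let $a$ and $b$ be the distances from $p$ to the nearest non-hidden records on the left and on the right, when these exist.

Hidden records have $w_d=0$. By data independence, the nearest non-hidden records show any prescribed values with positive probability. Lemma 1 then gives $z_0^{(\ell)}=\varphi^a(\pm\infty)$ and $z_0^{(r)}=\varphi^b(\pm\infty)$, with every combination of signs occurring. A fully hidden side has $z_0=0$. By (6) and monotonicity,

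$$|\varphi^a(u)+\varphi^b(v)|\le\epsilon\qquad\text{for all }u,v\in[-\infty,+\infty],\tag{9}$$

where the term of a fully hidden side is omitted.

Set one argument to $0$ and the other to $+\infty$. This shows that each of $a,b$ that exists lies between $\Delta^\star(\epsilon)$ and $n-p$. If $\epsilon<\hat\imath(n-p)$, neither can exist, and $\nu_{\mathrm{DIM}}=0$.

Now let $\epsilon\ge\hat\imath(n-p)$, so that $R_2\le R_1<n$. If both sides are fully hidden, there is nothing to prove. If exactly one is, at least $p-1+\Delta^\star(\epsilon)=R_1$ records are hidden. We may therefore assume that $a$ and $b$ both exist, and bound the number $a+b-1$ of hidden records between them from below.

Put $h_d=\varphi^d(+\infty)$. The map $\varphi^\kappa$ is nondecreasing and fixes $0$, so the numbers $h_d,h_{d+\kappa},h_{d+2\kappa},\dots$ are all nonnegative or all nonpositive. Taking $u=h_{a'-a}$ and $v=h_{b'-b}$ in (9) gives

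$$\hat\imath(a')+\hat\imath(b')\le\epsilon\qquad\text{whenever }a'\ge a,\ \ b'\ge b,\ \ a'\equiv b'\pmod\kappa.\tag{10}$$

*Case 1: $\epsilon<\hat\imath(p-1)+\hat\imath(n-p)$.* Since $\hat\imath$ is nonincreasing, (10) shows that the integer rectangle $[a,p-1]\times[b,n-p]$ contains no pair of equal parity. It is therefore the single point $(p-1,n-p)$, and $n-p\ne p-1$. Hence $b=n-p\ge p$, and

$$a+b-1\ge\Delta^\star(\epsilon)+p-1=R_1 .$$

*Case 2: $\epsilon\ge\hat\imath(p-1)+\hat\imath(n-p)$.* The difference

$$\hat\imath(d)-\hat\imath(d+\kappa)=|h_d-h_{d+\kappa}|$$

is nonincreasing in $d\ge1$, because $\varphi$ is 1-Lipschitz. Thus $\hat\imath$ is convex along each residue class modulo $\kappa$.

As in [1], we finish by comparing with a symmetric window. Increase one of $a,b$ by at most $\kappa$ to obtain $a'\equiv b'\pmod{2\kappa}$. The midpoint $c=(a'+b')/2$ is an integer in the same class modulo $\kappa$ as $a'$ and $b'$. Convexity and (10) give $2\hat\imath(c)\le\epsilon$, so

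$$a+b-1\ \ge\ 2c-1-\kappa\ \ge\ 2\Delta^\star(\epsilon/2)-1-\kappa\ \ge\ R_2.\qquad∎$$

### B. Sharpness of the correction

The term $-\kappa$ has two sources. First, in [1, Appendix D, Case 2], the inequality $1+(\Delta_\ell+\tilde\Delta_r)/2\ge\Delta^\star(\epsilon/2)$ is rearranged to $\Delta_\ell+\tilde\Delta_r\ge2\Delta^\star(\epsilon/2)-1$. The correct right-hand side is $2\Delta^\star(\epsilon/2)-2$, and Example 1 shows that the lost record cannot be recovered.

Second, [1, Proposition 1] asserts that $\hat\imath$ is convex. This can fail when $\alpha+\beta>1$, at the cost of one more record.

**Example 2.** Let $\alpha=0.9$, $\beta=0.99$, $n=12$, $p=6$ and $\epsilon=\log41$. Matrix multiplication gives the following values, of which the matrix entries are exact.

| $d$ | $(P^d)_{01}$ | $(P^d)_{11}$ | $e^{\hat\imath(d)}$ |
|---|---|---|---|
| 1 | 0.9 | 0.01 | 90 |
| 2 | 0.099 | 0.8911 | 9.001… |
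| 3 | 0.81189 | 0.106921 | 7.593… |
| 4 | 0.1774179 | 0.80484031 | 4.536… |

Hence $\hat\imath(2)+\hat\imath(4)<\log41<2\hat\imath(3)$, and $\hat\imath$ is not convex.

Erase exactly $X_5,\dots,X_9$, so that $(a,b)=(2,4)$. By Lemma 1, (6) and (7), the leakage is at most $\hat\imath(2)+\hat\imath(4)<\epsilon$. The utility is $7/12$.

Since $\hat\imath(5)+\hat\imath(6)\le\hat\imath(2)+\hat\imath(4)$, the second case of Theorem 2 applies, with $\Delta^\star(\epsilon)=2$ and $\Delta^\star(\epsilon/2)=4$. It gives $R_2=\min\{7,5\}=5$, so our bound $7/12$ is attained. The bound stated in [1] is $5/12$.
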